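# A Short Proof that Better Partial Explanations Help Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma studied machines that learn a recursive function from its graph together with a program for a part of it. Their main theorem states that learning power grows strictly when this part is denser, and also when it is more evenly spread. A short, self-contained proof of the theorem is given. It uses functions whose values on a fixed set record all of their earlier values. Any infinite collection of such records determines the function, so density is needed only to see that two sets have infinite intersection. The same functions are shown to yield four separations of Jain and Sharma for approximate inference. Their four density separations for language learning are also given a common proof.

## 1 Introduction

Imagine a scientist who starts work on a phenomenon with an older theory in hand. The older theory never predicts wrongly, but it is silent about many experiments. One expects a theory that is silent less often to be of more use.

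Jain and Sharma [JS91] made this expectation precise within Gold's model of inductive inference [Gol67]. The phenomenon is a recursive function $f$, and the scientist is a machine that reads the values of $f$ and conjectures programs. The older theory, or *partial explanation*, is a program for a subfunction of $f$. Its quality is measured by the density, or by the uniform density, of its domain. The main theorem of [JS91], by which we mean Theorems 2 and 3 of that paper, says that every gain in density increases what can be learned, and so does the passage from density to uniform density. No fixed allowance of errors makes up for the poorer explanation.

The simplest earlier proof known to us is the original one. For each half of the theorem, it cuts the natural numbers into growing intervals and uses a pairing function to assemble pieces of these into infinitely many infinite sets $S_0,S_1,\ldots$. The $j$-th value of an arbitrary recursive function is repeated throughout $S_j$. One then shows that a good explanation meets *every* $S_j$. Learning from a poor explanation is ruled out by a reduction to the theorem of Case and Smith [CS83] that the recursive functions are not behaviorally correctly learnable with a bounded number of errors.

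We use a single set $A$ instead, and let each value on $A$ record all earlier values of the function, together with one new bit. This has two effects.

- A good explanation need only meet $A$ infinitely often, no matter where. The sets $S_j$ disappear, along with the argument that each of them is met.
- Changing one bit changes every later value on $A$. One change can therefore refute any finite number of predictions, and a few lines of diagonalization replace both the reduction and the quoted theorem.

The entire proof is in Section 3.2. Sections 3.3 and 4 treat companion results and are not needed for it.

We note where the ingredients come from. Recording initial segments is the classical construction of introreducible sets, which goes back to Dekker and Myhill [DM58]; see [GHPT20] for a modern account. Our contribution is its use in the present problem. From [JS91] we keep the idea of making all target functions zero on a common set, so that one useless explanation serves them all. We also keep their use of residue classes and of sparse long intervals. The diagonalization is of the kind used by Barzdin [Bar74] and by Case and Smith [CS83], and the density notions follow Royer [Roy86]. Dzhafarov and Igusa [DI14] study related questions about recovering information from partial oracles, and [JORS99] is a general reference for learning with additional information.

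## 2 Notation

$\mathbb N$ is the set of natural numbers, $\overline S=\mathbb N-S$, and $\subset$ denotes proper inclusion. The parameters $d,d_1,d_2,e$ are reals between $0$ and $1$ inclusive. We fix an acceptable programming system $\varphi$ and write $W_p$ for the domain of $\varphi_p$. $\mathcal R$ is the class of total recursive functions. For partial functions or sets, $=^m$ means equality with at most $m$ exceptions, and $=^*$ means equality with finitely many exceptions.

Finite sequences are identified with natural numbers through a fixed computable bijection. Thus $f[n]$ denotes both the sequence $(f(0),\ldots,f(n-1))$ and its code. Proofs of theorems end with $\blacksquare$, and other proofs end with $\square$.

## 3 Function Inference

### 3.1 Basic Paradigms of Function Inference

A *machine* is a total computable map from finite sequences to programs. A machine that uses additional information takes one or two programs as further arguments.

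**Definition 1** [Gol67, Bar74, CS83] Let $a\in\mathbb N\cup\{*\}$ and $f\in\mathcal R$.

(a) $\mathbf M$ $\mathbf{Ex}^a$-*identifies* $f$ iff the conjectures $\mathbf M(f[n])$ converge to a program $i$ with $\varphi_i=^a f$.

(b) $\mathbf M$ $\mathbf{Bc}^a$-*identifies* $f$ iff $\varphi_{\mathbf M(f[n])}=^a f$ for all but finitely many $n$.

We write $\mathbf{Ex}$ for $\mathbf{Ex}^0$. Throughout, the name of a criterion also denotes the collection of classes whose members are all identified, in that sense, by one machine.

### 3.2 Partial Explanations in Function Inference

**Definition 2** [Roy86] The *density* and the *uniform density* of $S\subseteq\mathbb N$ are

$$\mathbf d(S)=\liminf_{n\to\infty}\frac{\operatorname{card}(S\cap[0,n))}{n},\qquad
\mathbf{ud}(S)=\lim_{n\to\infty}\ \inf_{\operatorname{card}(I)\ge n}\frac{\operatorname{card}(S\cap I)}{\operatorname{card}(I)},$$

where $I$ ranges over finite intervals of $\mathbb N$.

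Both quantities are monotone in $S$ and unaffected by finite changes to $S$. Also, $\mathbf{ud}(S)\le\mathbf d(S)$.

**Definition 3** [JS91] Let $\mathbf I$ be a criterion of function inference. $\mathbf M$ $\mathbf{Ap}^d\mathbf I$-*identifies* $f$ iff $\mathbf M(p,\cdot)$ $\mathbf I$-identifies $f$ for every $p$ such that $\varphi_p\subseteq f$ and $\mathbf d(W_p)\ge d$. Replacing $\mathbf d$ by $\mathbf{ud}$ defines $\mathbf{UAp}^d\mathbf I$.

We can now state the main theorem.

**Theorem 1** [JS91, Theorems 2 and 3] *Let $m\in\mathbb N$.*

*(a) If $d>0$, then $\mathbf{UAp}^d\mathbf{Ex}-\mathbf{Ap}^1\mathbf{Bc}^m\ne\emptyset$.*

*(b) If $d_1<d_2$, then $\mathbf{Ap}^{d_2}\mathbf{Ex}-\mathbf{UAp}^{d_1}\mathbf{Bc}^m\ne\emptyset$.*

Informally, (a) says that density cannot replace uniformity, and (b) says that uniformity cannot replace even a small amount of density.

**Proof of Theorem 1:** For an infinite recursive set $A$, let $\mathcal C_A$ be the class of all $f\in\mathcal R$ such that

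1. $f(x)=0$ for every $x\notin A$;
2. $f(x)\in\{\,2f[x],\ 2f[x]+1\,\}$ for every $x\in A$.

A member of $\mathcal C_A$ is built from left to right by choosing the even or the odd value at each point of $A$. Every computable sequence of choices gives a member. Since $\lfloor f(x)/2\rfloor=f[x]$ for $x\in A$, we have:

$$\text{two members of }\mathcal C_A\text{ that differ at }y\text{ differ at every }x\in A\text{ with }x\ge y.\tag{1}$$

**Claim 1** *There is a recursive function $P$ such that $\varphi_{P(p)}=f$ whenever $f\in\mathcal C_A$, $\varphi_p\subseteq f$, and $W_p\cap A$ is infinite.*

**Proof of Claim 1:** On input $x$, program $P(p)$ enumerates $W_p\cap A$ until some $y>x$ appears. It then reads $f(x)$ off the sequence $\lfloor\varphi_p(y)/2\rfloor=f[y]$. $\square$

**Claim 2** $\mathcal C_A\notin\mathbf{Bc}^m$.

**Proof of Claim 2:** Assume that $\mathbf M$ $\mathbf{Bc}^m$-identifies $\mathcal C_A$. Let $f_0\in\mathcal C_A$ make the even choice everywhere, and let $n_0=0$. Given $n_s$ and a program for $f_s\in\mathcal C_A$, proceed as follows.

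> **Stage $s$.** By dovetailing, find $n>n_s$ and points $x_0<\cdots<x_m$ of $A$, with $x_0\ge n$, at which $\varphi_{\mathbf M(f_s[n])}$ converges and agrees with $f_s$.
>
> Let $f_{s+1}\in\mathcal C_A$ agree with $f_s$ below $x_0$, make the opposite choice at $x_0$, and make the even choice thereafter. Let $n_{s+1}=x_0+1$.

The search succeeds because $\mathbf M$ identifies $f_s$ and $A$ is infinite. The segments $f_s[n_s]$ form a computable, strictly increasing chain, so their union $f$ belongs to $\mathcal C_A$.

For the numbers found at stage $s$, we have $f[n]=f_s[n]$ and $f(x_0)\ne f_s(x_0)$. By (1), the program $\mathbf M(f[n])$ is wrong about $f$ at all of $x_0,\ldots,x_m$. This happens for infinitely many $n$, a contradiction. $\square$

Let $z$ be a program that outputs $0$ on $\overline A$ and diverges on $A$. Then $\varphi_z\subseteq f$ for all $f\in\mathcal C_A$. By Claim 2, no machine $\mathbf M(z,\cdot)$ $\mathbf{Bc}^m$-identifies $\mathcal C_A$. By Claim 1, the machine that always outputs $P(p)$ $\mathbf{Ex}$-identifies each member of $\mathcal C_A$ from any explanation $p$ with $W_p\cap A$ infinite.

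It remains to choose $A$ so that $\overline A$ meets the density requirement of the $\mathbf{Bc}^m$ criterion, while every set meeting the requirement of the $\mathbf{Ex}$ criterion has infinite intersection with $A$.

(a) Let $A$ be
$$T=\bigcup_{i\ge1}[\,i!,\ i!+i\,).$$
If $i!\le n<(i+1)!$, then $T$ has at most $i^2$ elements below $n$. Hence $\mathbf d(\overline T)=1$. A set having finite intersection with $T$ misses arbitrarily long intervals, so its uniform density is $0<d$.

(b) Pick a rational $r=k/l$ with $d_1<r<d_2$, and let $A$ be
$$Q_r=\{x\mid (x\bmod l)\ge k\}.$$
By periodicity, $\mathbf{ud}(\overline{Q_r})=\mathbf d(\overline{Q_r})=r>d_1$. A set having finite intersection with $Q_r$ has density at most $r<d_2$.

$\blacksquare$ Theorem 1.

The density hierarchies follow.

**Corollary 1** *Let $\mathbf I$ be $\mathbf{Ex}^a$ with $a\in\mathbb N\cup\{*\}$, or $\mathbf{Bc}^m$ with $m\in\mathbb N$. If $d_1<d_2$ and $d>0$, then*

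$$\mathbf{Ap}^{d_1}\mathbf I\subset\mathbf{Ap}^{d_2}\mathbf I,\qquad
\mathbf{UAp}^{d_1}\mathbf I\subset\mathbf{UAp}^{d_2}\mathbf I,\qquad
\mathbf{Ap}^{d}\mathbf I\subset\mathbf{UAp}^{d}\mathbf I.$$

**Proof of Corollary 1:** The inclusions follow from the definitions and $\mathbf{ud}\le\mathbf d$. With any fixed kind of explanation, $\mathbf I$ lies between $\mathbf{Ex}$ and some $\mathbf{Bc}^m$. For $\mathbf I=\mathbf{Ex}^a$ this is Steel's observation (see [CS83]): patch each conjecture with the data seen so far. Theorem 1 now gives strictness. $\square$

### 3.3 Partial Explanations in Approximate Function Inference

The classes $\mathcal C_A$ also defeat learners whose final program may make infinitely many errors.

**Definition 4** [Roy86] $\mathbf M$ $\mathbf{Aex}^e$-*identifies* $f$ iff it converges on $f$ to a program $i$ with $\mathbf d(\{x\mid\varphi_i(x)=f(x)\})\ge1-e$. Replacing $\mathbf d$ by $\mathbf{ud}$ defines $\mathbf{UAex}^e$.

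**Theorem 2** [JS91, Theorems 6, 9, 10 and 12] *Let $d>0$ and $e<1$.*

*(a) If $d_1+e<1$, then $\mathbf{UAp}^d\mathbf{Ex}-\mathbf{Ap}^{d_1}\mathbf{Aex}^e\ne\emptyset$.*

*(b) $\mathbf{UAp}^d\mathbf{Ex}-\mathbf{Ap}^1\mathbf{UAex}^e\ne\emptyset$.*

*(c) If $d_1<d_2$, then $\mathbf{Ap}^{d_2}\mathbf{Ex}-\mathbf{Ap}^{d_1}\mathbf{UAex}^e\ne\emptyset$.*

*(d) If $d_1<d_2$ and $d_1+e<1$, then $\mathbf{Ap}^{d_2}\mathbf{Ex}-\mathbf{UAp}^{d_1}\mathbf{Aex}^e\ne\emptyset$.*

**Proof of Theorem 2:** The following claim takes the place of Claim 2.

**Claim 3** *If $\mathbf d(A)>e$, then $\mathcal C_A\notin\mathbf{Aex}^e$. If $T\subseteq A$, then $\mathcal C_A\notin\mathbf{UAex}^e$.*

**Proof of Claim 3:** Suppose that one program is an acceptable final answer for $t$ distinct members of $\mathcal C_A$, and agrees with them on the sets $E_1,\ldots,E_t$. By (1), the sets $E_j\cap A$ are pairwise disjoint beyond some point. In the first case, each of them has density at least $\mathbf d(A)-e$, so $t(\mathbf d(A)-e)\le1$. In the second case, counting inside $[i!,i!+i)$ and letting $i\to\infty$ gives $t(1-e)\le1$. In either case, each program is acceptable for only finitely many members.

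Assume that $\mathbf M$ identifies $\mathcal C_A$. The initial segments of members of $\mathcal C_A$ form a decidable set, and each such segment $\sigma$ extends to infinitely many members. The program $\mathbf M(\sigma)$ is unacceptable for one of these. A search therefore finds a segment $\tau$ in this set that extends $\sigma$ and has $\mathbf M(\tau)\ne\mathbf M(\sigma)$. Repeating the search, as in [Gol67], builds a member of $\mathcal C_A$ on which $\mathbf M$ diverges, a contradiction. $\square$

Now use Claim 1 and the program $z$ as before, with $A$ and a rational $r$ chosen as follows.

| Part | $A$ | Condition on $r$ |
|---|---|---|
| (a) | $Q_r\cup T$ | $d_1<r<1-e$ |
| (b) | $T$ | none |
| (c) | $Q_r\cup T$ | $d_1<r<d_2$ |
| (d) | $Q_r$ | $d_1<r<\min(d_2,1-e)$ |

Claim 1 applies because $T\subseteq A$ in (a) and (b), and $Q_r\subseteq A$ in (c) and (d). In (b) we have $\mathbf d(\overline A)=1$. In the other parts we have $\mathbf d(\overline A)=r$ and $\mathbf d(A)=1-r$, and in (d) also $\mathbf{ud}(\overline A)=r$. So in every part $z$ is a permitted explanation for the right-hand criterion, and Claim 3 applies.

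$\blacksquare$ Theorem 2.

## 4 Language Learning

### 4.1 Basic Paradigms of Language Learning

A *language* is an r.e. set, and $i$ is a *grammar* for $W_i$. A *text* for $L$ is an infinite sequence that lists exactly the elements of $L$, possibly with pauses.

**Definition 5** [Gol67, CL82] $\mathbf M$ $\mathbf{TxtEx}$-*identifies* $L$ iff, on every text for $L$, it converges to a grammar for $L$. It $\mathbf{TxtBc}^*$-*identifies* $L$ iff, on every text for $L$, all but finitely many of its conjectures $i$ satisfy $W_i=^*L$.

We need a version of Gold's classical argument.

**Lemma 1** (Based on [Gol67, CL82]) *Let $L_0\subseteq L_1\subseteq\cdots$ have union $L$, with every $L-L_j$ infinite. Then no machine $\mathbf{TxtBc}^*$-identifies $L$ and all the $L_j$.*

**Proof of Lemma 1:** Let $\mathbf M$ identify every $L_j$. We build a text for $L$ in stages. At each stage, append the next element of $L$, and choose $j$ so that $L_j$ contains everything listed so far. Continue along a text for $L_j$ until $\mathbf M$ conjectures a finite variant of $L_j$. No such conjecture is a finite variant of $L$, so $\mathbf M$ fails on the resulting text. $\square$

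### 4.2 Partial Explanations in Language Learning

The languages that witness the next theorem are infinite and coinfinite, so we define relative density only inside infinite sets.

**Definition 6** [JS91] For $K=\{x_0<x_1<\cdots\}$, let
$$\mathbf{rd}(D;K)=\mathbf d(\{i\mid x_i\in D\}),\qquad \mathbf{urd}(D;K)=\mathbf{ud}(\{i\mid x_i\in D\}).$$
The prefix $\mathbf{Ap}^d$ means that a learner of $L$ also receives an arbitrary grammar for an arbitrary r.e. set $D\subseteq L$ with $\mathbf{rd}(D;L)\ge d$. The prefix $\mathbf{ACp}^d$ means the same with $\overline L$ in place of $L$. The prefixes $\mathbf{UAp}^d$ and $\mathbf{UACp}^d$ use $\mathbf{urd}$. With two prefixes, the learner receives both grammars.

**Theorem 3** [JS91, Theorems 17–20] *Let $d>0$ and $d_1<d_2$.*

*(a) $\mathbf{UAp}^d\mathbf{TxtEx}-\mathbf{Ap}^1\mathbf{UACp}^1\mathbf{TxtBc}^*\ne\emptyset$.*

*(b) $\mathbf{UACp}^d\mathbf{TxtEx}-\mathbf{UAp}^1\mathbf{ACp}^1\mathbf{TxtBc}^*\ne\emptyset$.*

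*(c) $\mathbf{Ap}^{d_2}\mathbf{TxtEx}-\mathbf{UAp}^{d_1}\mathbf{UACp}^1\mathbf{TxtBc}^*\ne\emptyset$.*

*(d) $\mathbf{ACp}^{d_2}\mathbf{TxtEx}-\mathbf{UAp}^1\mathbf{UACp}^{d_1}\mathbf{TxtBc}^*\ne\emptyset$.*

**Proof of Theorem 3:** In (a) and (b), let $A=T$, and call $D\subseteq K$ *rich in $K$* if $\mathbf{urd}(D;K)\ge d$. In (c) and (d), let $A=Q_r$ with $d_1<r<d_2$, and call $D\subseteq K$ *rich in $K$* if $\mathbf{rd}(D;K)\ge d_2$.

Write $K^2=\{x^2\mid x\in K\}$, and let $Y$ be the set of nonsquares, so that $\mathbf{ud}(Y)=1$. Our languages have the form $K^2$ in (a) and (c), and $\overline{K^2}$ in (b) and (d), always with $K\supseteq\overline A$. Squaring preserves order, and hence relative densities. The left-hand learner therefore receives a grammar for $D^2$, for some $D$ rich in $K$.

If $S\subseteq U$ and $U$ is infinite, then $\mathbf{rd}(S;U)\ge\mathbf d(S)$ and $\mathbf{urd}(S;U)\ge\mathbf{ud}(S)$. Indeed, deleting the points outside $U$ from an interval cannot lower the proportion of $S$ in it. It follows that fixed grammars for $(\overline A)^2\subseteq K^2$ and $Y\subseteq\overline{K^2}$ are permitted inputs to the right-hand learner for every $K\supseteq\overline A$. They can be built into that learner. So it suffices to give a class of the stated form that satisfies the left-hand criterion and is not in $\mathbf{TxtBc}^*$.

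*Parts (b) and (d).* Take the languages $Y\cup F^2$, where $F$ is $A$ or a finite subset of $A$. Here $K=\overline F$. Lemma 1 applies to the chain given by $F=A\cap[0,j)$.

If $F=A$, then no subset of $K$ meets $A$. If $F$ is finite, then relative densities in $K$ are ordinary densities, so every rich set meets $A$, as in the proof of Theorem 1. The learner outputs a fixed grammar for $Y\cup A^2$ until its explanation enumerates a member of $A^2$. From then on, it outputs a canonical grammar for the union of $Y$ with the finite set of squares seen in the text. In both cases it converges to a correct grammar.

*Parts (a) and (c).* Here we retain the repetition device of [JS91]. For $i\ge1$, give each $x\in I_i=[i!,(i+1)!)$ the color $c(x)$ equal to the exponent of $2$ in $i$, and let $c(0)=0$. Take the languages $K_j^2$, where
$$K_j=\overline A\cup\{x\mid c(x)<j\},\qquad j\in\mathbb N\cup\{\infty\}.$$
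Every color occurs infinitely often in $A$, so Lemma 1 applies.

Let $D$ be rich in $K_j$, and suppose that some color below $j$ is absent from $D\cap A$. Then, for infinitely many $i$, we have $I_i\subseteq K_j$ and $D\cap A\cap I_i=\emptyset$.

- If $A=T$, then $D$ misses $i$ consecutive elements of $K_j$ for each such $i$. Hence $\mathbf{urd}(D;K_j)=0$.
- If $A=Q_r$, then for all large such $i$, the set $D$ has at most $i!+r\cdot i\cdot i!$ elements below $(i+1)!$, while $K_j$ has at least $i\cdot i!$. Hence $\mathbf{rd}(D;K_j)\le r$.

Both conclusions contradict richness. So the colors occurring in $D\cap A$ are exactly those below $j$, and
$$K_j=\overline A\cup\{x\mid(\exists y\in D\cap A)[c(y)=c(x)]\}.$$
This formula effectively turns a grammar for $D^2$ into one for $K_j^2$, which the learner outputs forever.

$\blacksquare$ Theorem 3.

## 5 Conclusions

Both halves of the main theorem of [JS91] follow from two facts about the class $\mathcal C_A$. A program for infinitely many values on $A$ yields a program for the whole function, and a program for the values off $A$ is of no help. Neither fact mentions density, which enters only in the choice of $A$.

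We mention two limits of this treatment. First, the members of $\mathcal C_A$ are unbounded. The theorem permits this, but a version for $\{0,1\}$-valued functions would need another coding, such as the original one. Second, we have not revisited the results of [JS91] showing that the anomaly and convergence hierarchies persist when explanations are supplied, such as Theorems 4 and 16 there. None of them is used above.
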